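# SKEW CONES AND THE ABSTRACT HAMMERSTEIN THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a reflexive Banach space. We characterize the maximal monotone multifunctions $S\colon E\rightrightarrows E^*$ such that $I_E+TS$ is surjective for every everywhere defined maximal monotone $T\colon E^*\rightrightarrows E$. Our condition follows from the one that Simons imposes on $S$ in his abstract Hammerstein theorem. It is strictly weaker in every infinite-dimensional reflexive space, and equivalent in finite dimensions. In a Hilbert space it suffices to test bounded skew linear $T$, and in $\ell^r$ ($1<r<\infty$, $r\ne2$) those of rank at most two. There is, however, a reflexive space in which linear $T$ do not suffice. Finally, Simons's theorem fails in every nonreflexive Banach space, even for continuous $S$ and $T$ with bounded ranges.

## 1. Introduction

Scalars are real throughout. Let $E$ be a nonzero reflexive Banach space, and let $S\colon E\rightrightarrows E^*$ and $T\colon E^*\rightrightarrows E$ be maximal monotone. We study the Hammerstein inclusion $x\in y+TSy$. Simons proved in [16, Theorem 6.5] that it has a solution for every $x\in E$ if $T$ is everywhere defined and the domain of the Fitzpatrick function of $S$ contains a set $E\times\{w^*\}$, or if the same holds with $S$ and $T$ interchanged. We replace this hypothesis on $S$ by one that is necessary and sufficient for solvability with all everywhere defined $T$.

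Two lines of argument lead to this result. The first starts from a closed convex cone in $E\times E^*$ on which the duality product vanishes. Theorem 3.2 attaches an LC-function to such a cone, and so supplies nonlinear test multifunctions. The second starts from Simons's theorem on sums of graphs. It leads to Theorem 4.3, which describes the obstructions to solvability, and to Lemma 4.4, which moves these obstructions into cones of the above kind.

The two lines meet in Theorem 5.1, our main result. Corollary 5.2 contains Simons's theorem, and Corollaries 5.3 and 5.4 give explicit solvability criteria. Example 5.5 shows that the gain is strict in every infinite-dimensional reflexive space, while Remark 5.6 shows that no gain is possible in finite dimensions.

Section 6 asks when solvability for linear $T$ implies solvability for all everywhere defined $T$. This is so when $E$ is a Hilbert space, $\ell^r$ ($1<r<\infty$) or $L^r[0,1]$ ($1<r\le2$), but not in every reflexive space. Section 7 shows that Simons's theorem is false in each nonreflexive Banach space.

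Simons's theorem extends [21, Theorem 32.O], belongs to a line of work that includes [6] and [7], and reappears in [17, Section 7]. Among later surjectivity results, Martínez-Legaz [14] treats perturbations with an everywhere finite Fitzpatrick function, and Bùi [8] derives range formulas from a lemma of [7]. Boţ and Grad [5] characterize the surjectivity of the sum of a *given pair* of operators by a closedness condition on representative functions of both. Theorem 5.1 differs in that its condition involves $S$ alone and settles the problem for all everywhere defined $T$ at once.

## 2. Known results on LC-functions

In Sections 2–6, $E$ is a nonzero reflexive Banach space. We give $Z:=E\times E^*$ the norm $(\|x\|^2+\|x^*\|^2)^{1/2}$ and identify it isometrically with its dual through
$$\lfloor(x,x^*),(y,y^*)\rfloor:=\langle x,y^*\rangle+\langle y,x^*\rangle.$$
Put $q(x,x^*):=\langle x,x^*\rangle$, $\rho(x,x^*):=(-x,x^*)$ and $\pi_2(x,x^*):=x^*$. Then $|q|\le\frac12\|\cdot\|^2$ and
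$$q(u+v)=q(u)+\lfloor u,v\rfloor+q(v),\qquad q(\rho u)=-q(u),\qquad \lfloor\rho u,v\rfloor=-\lfloor u,\rho v\rfloor.$$

As in [16], a proper convex $h\colon Z\to\,]-\infty,\infty]$ is an *LC-function* if $h^*\ge h\ge q$, and $M(h):=\{z: h(z)=q(z)\}$. The Fitzpatrick function [9] of $A\subset Z$ is $\varphi_A(z):=\sup_{a\in A}[\lfloor z,a\rfloor-q(a)]$. We write $G(S)$, $D(S)$ and $R(S)$ for the graph, domain and range of $S$, and define $S_F$ by $G(S_F):=\operatorname{dom}\varphi_{G(S)}$.

The four parts of the next result are taken from [16]. They are, in order, Theorem 3.9 with Corollary 3.10, formulas (4.0.3) and (4.0.4), Theorem 3.14(a), and Theorem 6.1(a) of that paper. For (c), see also Zălinescu [20].

**Theorem 2.1.**

(a) *If $h$ is an LC-function, then $M(h)$ is maximal monotone.*

(b) *If $A\subset Z$ is maximal monotone, then $\varphi_A$ is a lower semicontinuous LC-function and $M(\varphi_A)=A$.*

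(c) *If $f,g$ are lower semicontinuous LC-functions, then*
$$\operatorname{int}[M(f)-\rho M(g)]=\operatorname{int}[\operatorname{dom}f-\rho\operatorname{dom}g].$$

(d) *If $A\subset Z$ is maximal monotone and $z\in Z$, then some $a\in A$ satisfies $q(z-a)=-\frac12\|z-a\|^2$.*

We next state [16, Theorem 6.5]. Its domain hypotheses are written there for $T_F$ and $S_F$, which is equivalent by [16, Lemma 5.3].

**Theorem 2.2.** *Let $S\colon E\rightrightarrows E^*$ and $T\colon E^*\rightrightarrows E$ be maximal monotone. Suppose that either $D(T)=E^*$ and $\bigcap_{x\in E}S_F(x)\ne\emptyset$, or $D(S)=E$ and $\bigcap_{x^*\in E^*}T_F(x^*)\ne\emptyset$. Then $(I_E+TS)(E)=E$.*

**Notation 2.3.** Let $\mathcal T$ be the class of maximal monotone $T\colon E^*\rightrightarrows E$ with $D(T)=E^*$, and put $B(T):=\{(t,t^*):t\in Tt^*\}$. The sets $B(T)$, $T\in\mathcal T$, are exactly the maximal monotone $B\subset Z$ with $\pi_2B=E^*$. Directly from the definitions,
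$$\begin{aligned}x\in(I_E+TS)(E)&\iff(x,0)\in G(S)-\rho B(T),\\ x^*\in(I_{E^*}+ST)(E^*)&\iff(0,x^*)\in G(S)+\rho B(T).\end{aligned}\tag{2.3.1}$$
A linear map $L\colon E^*\to E$ is *skew* if $\langle Lu,u\rangle=0$ for all $u\in E^*$.

The following fact comes from the Bessaga–Pełczyński selection principle (see [1, Section 1.5]), on extending the coefficient functionals of a basic subsequence.

**Lemma 2.4.** *Let $(e_k)\subset E^*$ be weakly null with $\inf\|e_k\|>0$. After passing to a subsequence, there exist $C>0$ and $f_k\in E$ with $\|f_k\|\le C$ and $\langle f_j,e_k\rangle=\delta_{jk}$. In particular, $\max_k|\lambda_k|\le C\|\sum\lambda_ke_k\|$ for every finite sum.*

## 3. The LC-function of a skew cone

**Definition 3.1.** A *skew cone* is a nonempty closed convex cone $K\subset Z$ on which $q$ vanishes. It is *dominated* if there is $\gamma\geq0$ such that $\|p\|\le\gamma\|e\|$ for all $(p,e)\in K$. We put
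$$K^\circ:=\{z\in Z:\lfloor z,c\rfloor\le0\text{ for all }c\in K\}.$$
For $c,c'\in K$ we have $\lfloor c,c'\rfloor=q(c+c')-q(c)-q(c')=0$, so $K\subset K^\circ$. Finally, we define
$$h_K(z):=\tfrac12\operatorname{dist}(z,K)^2\quad(z\in K^\circ),\qquad h_K(z):=\infty\quad(z\notin K^\circ).$$

The sets $M(h_K)$ will serve as test multifunctions in Theorem 5.1.

**Theorem 3.2.** *Let $K$ be a skew cone.*

(a) *$h_K$ is a lower semicontinuous LC-function with domain $K^\circ$. Thus $M(h_K)$ is a maximal monotone set contained in $K^\circ$.*

(b) *If $K$ is dominated, then $\pi_2K^\circ=\pi_2M(h_K)=E^*$.*

*Proof.* (a) The function $h_K$ is proper, convex and lower semicontinuous. If $z\in K^\circ$ and $c\in K$, then
$$\tfrac12\|z-c\|^2\ge q(z-c)=q(z)-\lfloor z,c\rfloor\ge q(z).$$
Hence $h_K\ge q$.

Since $h_K=0$ on $K$, we have $h_K^*(z)\ge\sup_{c\in K}\lfloor z,c\rfloor=\infty$ for $z\notin K^\circ$. Now let $z\in K^\circ$. We use the inequality $h_K\le\frac12\|\cdot\|^2$ on $K^\circ$ and the Hahn–Banach formula $\operatorname{dist}(z,K)=\max\{\lfloor z,w\rfloor:w\in K^\circ,\ \|w\|\le1\}$. They give
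$$h_K^*(z)\ge\sup_{w\in K^\circ}\big[\lfloor z,w\rfloor-\tfrac12\|w\|^2\big]=\tfrac12\operatorname{dist}(z,K)^2=h_K(z).$$
So $h_K$ is an LC-function, and Theorem 2.1(a) applies.

(b) Fix $t^*\in E^*$ and consider the weakly compact convex set $Q:=\{(t,t^*):\|t\|\le\gamma\|t^*\|\}$. If $Q$ missed $K^\circ$, separation would give $c=(p,e)\in K^{\circ\circ}=K$ with
$$0<\inf_{z\in Q}\lfloor z,c\rfloor=\langle p,t^*\rangle-\gamma\|t^*\|\|e\|.$$
This contradicts $\|p\|\le\gamma\|e\|$. Hence $\pi_2K^\circ=E^*$, that is, $K^\circ+(E\times\{0\})=Z$.

The indicator function $g$ of $E\times\{0\}$ is a lower semicontinuous LC-function with $M(g)=\operatorname{dom}g=E\times\{0\}$. Theorem 2.1(c) therefore gives $M(h_K)+(E\times\{0\})=Z$. □

## 4. Skew normals and normal sequences

For $A\subset Z$ and $n\in\mathbb N$, write $A_n:=\{a\in A:\|a\|\le n\}$ and $\sigma_{A,n}(v):=\sup_{a\in A_n}\lfloor a,v\rfloor$.

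**Definition 4.1.** Let $A\subset Z$ be maximal monotone. A *skew normal* to $A$ is a vector $v\ne0$ with $q(v)=0$ and $\sup_{a\in A}\lfloor a,v\rfloor<\infty$.

A *normal sequence* for $A$ is a weakly null sequence $v_k=(p_k,e_k)$ in $Z$ such that
$$\inf_k\|v_k\|>0,\qquad q(v_k)\to0,\qquad \limsup_k\sigma_{A,n}(v_k)\le0\quad\text{for every }n.$$
It is *dominated* if there is $\gamma\ge0$ such that
$$\Big\|\sum\lambda_kp_k\Big\|\le\gamma\Big\|\sum\lambda_ke_k\Big\|\quad\text{for all finite sums with }\lambda_k\ge0.\tag{4.1.1}$$
Both properties pass to subsequences. A dominated normal sequence satisfies $\inf\|e_k\|>0$.

Lemma 4.2 is needed for Theorem 4.3 and Corollary 5.3.

**Lemma 4.2.** *Let $A$ be maximal monotone and $a_0\in A$. Let $(v_k)$ be bounded, and suppose that there is $\alpha\in\mathbb R$ with $\limsup_k\sigma_{A,n}(v_k)\le\alpha$ for every $n$. Then there is $c>0$ with the following property: for each $\lambda>0$ and all sufficiently large $k$, some $a_k\in A$ satisfies*
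$$\lambda^2q(v_k)+\tfrac12\|a_0+\lambda v_k-a_k\|^2+q(a_k-a_0)\le c\lambda.\tag{4.2.1}$$
*In particular, $\limsup_kq(v_k)\le0$.*

*Proof.* Fix $\lambda>0$. By Theorem 2.1(d), choose $a_k\in A$ so that $w_k:=a_0+\lambda v_k-a_k$ satisfies $q(w_k)=-\frac12\|w_k\|^2$. Monotonicity gives
$$0\le q(a_k-a_0)=q(\lambda v_k-w_k)=\lambda^2q(v_k)-\lambda\lfloor v_k,w_k\rfloor-\tfrac12\|w_k\|^2.$$
So $(w_k)$ is bounded, and $(a_k)$ lies in some $A_n$.

Expanding $q(w_k)=q\big(\lambda v_k-(a_k-a_0)\big)$ shows that the left side of (4.2.1) equals $\lambda\lfloor a_k-a_0,v_k\rfloor$. Thus (4.2.1) holds for large $k$ with $c:=|\alpha|+\|a_0\|\sup_k\|v_k\|+1$. The last two terms on its left side are nonnegative, so $\limsup_k q(v_k)\le c/\lambda$. Now let $\lambda\to\infty$. □

The next theorem can be regarded as a dual form of Theorem 2.1(c).

**Theorem 4.3.** *Let $A,B\subset Z$ be maximal monotone. Then $A-\rho B\ne Z$ if and only if at least one of the following holds:*

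(i) *there is a skew normal $v$ to $A$ such that $\rho v$ is a skew normal to $B$;*

(ii) *there is a normal sequence $(v_k)$ for $A$ such that $(\rho v_k)$ is a normal sequence for $B$.*

*In case* (i), *$A-\rho B$ lies in a closed half-space.*

*Proof.* We use throughout the identity $\lfloor a-\rho b,v\rfloor=\lfloor a,v\rfloor+\lfloor b,\rho v\rfloor$.

Suppose that $z\notin A-\rho B$. By Theorem 2.1(b,c), $z$ is not interior to $\operatorname{dom}\varphi_A-\rho\operatorname{dom}\varphi_B$. Since $\varphi_A=q\le k^2/2$ on $A_k$, the closed convex hull $\overline{\operatorname{co}}\,A_k$ lies in $\operatorname{dom}\varphi_A$. The same holds for $B$. Hence $z$ is not interior to the weakly compact convex set $\overline{\operatorname{co}}\,A_k-\rho\,\overline{\operatorname{co}}\,B_k$, which is nonempty for large $k$. Separating this set from a point within $1/k$ of $z$, we obtain $v_k$ with $\|v_k\|=1$ and
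$$\sigma_{A,k}(v_k)+\sigma_{B,k}(\rho v_k)\le\lfloor z,v_k\rfloor+1/k.\tag{4.3.1}$$
Along a subsequence, $v_k$ converges weakly to some $v$.

If $v\ne0$, then (4.3.1) gives $\lfloor a,v\rfloor+\lfloor b,\rho v\rfloor\le\lfloor z,v\rfloor$ for all $a\in A$ and $b\in B$. So each of the two terms is bounded above. Lemma 4.2, applied to constant sequences, gives $q(v)\le0$ and $-q(v)=q(\rho v)\le0$. Thus (i) holds.

If $v=0$, fix $n$ and $b_0\in B$. For large $k$ in the subsequence,
$$\sigma_{A,n}(v_k)\le\lfloor z,v_k\rfloor-\lfloor b_0,\rho v_k\rfloor+1/k,$$
and the right side tends to $0$. Likewise $\limsup_k\sigma_{B,n}(\rho v_k)\le0$. Applying Lemma 4.2 to $A$ and to $B$ gives $q(v_k)\to0$. Thus (ii) holds.

Conversely, in case (i) the nonzero functional $\lfloor\cdot,v\rfloor$ is bounded above on $A-\rho B$. In case (ii), suppose that $A-\rho B=Z$. By Baire's theorem, the closure of some $A_n-\rho B_n$ contains a ball with centre $z$ and radius $\delta>0$. Then
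$$\lfloor z,v_k\rfloor+\delta\|v_k\|\le\sigma_{A,n}(v_k)+\sigma_{B,n}(\rho v_k).$$
This forces $\|v_k\|\to0$, a contradiction. □

The last lemma of this section connects Theorem 4.3 with Section 3.

**Lemma 4.4.** *Let $A,B\subset Z$ be maximal monotone.*

(a) *If $\pi_2B=E^*$, then every skew normal $(p,e)$ to $B$ has $e\ne0$, and every normal sequence for $B$ has a dominated subsequence.*

(b) *If $A$ has a dominated normal sequence, then some dominated skew cone contains a normal sequence for $A$.*

*Proof.* (a) If $(p,0)$ were a skew normal, then $p$ would be a nonzero functional that is bounded above on $E^*$, which is impossible.

Now let $v_k=(p_k,e_k)$ be a normal sequence for $B$. An everywhere defined monotone multifunction is bounded near $0$ (see [15]). So there are $\eta>0$ and $n$ such that, whenever $\|t^*\|\le\eta$, some $t$ satisfies $(t,t^*)\in B_n$. Put $\varepsilon_k:=\max\{0,\sigma_{B,n}(v_k)\}$, so that $\varepsilon_k\to0$. For such a pair $(t,t^*)$,
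$$\langle t,e_k\rangle+\langle p_k,t^*\rangle\le\varepsilon_k.$$
Multiplying by $\lambda_k\ge0$, summing, and taking the supremum over $t^*$, we get
$$\eta\Big\|\sum\lambda_kp_k\Big\|\le n\Big\|\sum\lambda_ke_k\Big\|+\sum\lambda_k\varepsilon_k.$$
The case of a single term shows that $\liminf\|e_k\|>0$. Pass to a subsequence as in Lemma 2.4 with, in addition, $\sum\varepsilon_k\le1$. Then $\sum\lambda_k\varepsilon_k\le C\|\sum\lambda_ke_k\|$, so (4.1.1) holds with $\gamma:=(n+C)/\eta$.

(b) Let $v_k=(p_k,e_k)$ be a dominated normal sequence for $A$. It is weakly null and $q(v_k)\to0$. So we may pass to a subsequence as in Lemma 2.4 with, in addition,
$$|q(v_k)|+\sum_{j<k}|\lfloor v_j,v_k\rfloor|\le2^{-k}.$$
Define
$$p_k':=p_k-q(v_k)f_k-\sum_{j<k}\lfloor v_j,v_k\rfloor f_j,\qquad v_k':=(p_k',e_k).$$
Then $q(v_k')=0$. For $j<k$ we have $\langle p_j',e_k\rangle=\langle p_j,e_k\rangle$ and $\langle p_k',e_j\rangle=\langle p_k,e_j\rangle-\lfloor v_j,v_k\rfloor$, so $\lfloor v_j',v_k'\rfloor=0$.

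Since $\|p_k'-p_k\|\le C2^{-k}$, the sequence $(v_k')$ is normal for $A$. Moreover, for $\lambda_k\ge0$,
$$\Big\|\sum\lambda_kp_k'\Big\|\le\gamma\Big\|\sum\lambda_ke_k\Big\|+C\max_k\lambda_k\le(\gamma+C^2)\Big\|\sum\lambda_ke_k\Big\|.$$
The closed convex cone generated by the $v_k'$ is therefore skew and dominated. □

## 5. The abstract Hammerstein theorem

We now prove the main result.

**Theorem 5.1.** *Let $E$ be a nonzero reflexive Banach space and $S\colon E\rightrightarrows E^*$ be maximal monotone. The following are equivalent:*

(a) *$(I_E+TS)(E)=E$ for every $T\in\mathcal T$;*

(b) *$(I_{E^*}+ST)(E^*)=E^*$ for every $T\in\mathcal T$;*

(c) *$G(S)-\rho B(T)=E\times E^*$ for every $T\in\mathcal T$;*

(d) *$G(S_F)+K^\circ=E\times E^*$ for every dominated skew cone $K$;*

(e) *$G(S)$ has no skew normal $(p,e)$ with $e\ne0$, and no dominated normal sequence.*

*Proof.* The family $\{B(T):T\in\mathcal T\}$ is invariant under translations and under $B\mapsto-B$. So (2.3.1) shows that (a), (b) and (c) are equivalent.

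If $K$ is a dominated skew cone, then so is $\rho K$. By Theorem 3.2, $M(h_{\rho K})=B(T)$ for some $T\in\mathcal T$. Also, since $\lfloor z,\rho c\rfloor=\lfloor-\rho z,c\rfloor$,
$$-\rho\operatorname{dom}h_{\rho K}=-\rho\big((\rho K)^\circ\big)=K^\circ.\tag{5.1.1}$$

(c)$\Rightarrow$(d). By (c) and (5.1.1), $Z=G(S)-\rho M(h_{\rho K})\subset G(S_F)+K^\circ$.

(d)$\Rightarrow$(e). Suppose that (e) fails. Then some dominated skew cone $K$ contains either a skew normal $v$ to $G(S)$ or a normal sequence $(v_k)$ for $G(S)$. In the first case we take the ray through $v=(p,e)$, where $e\ne0$. In the second we use Lemma 4.4(b).

Let $B:=M(h_{\rho K})$. Since $B\subset(\rho K)^\circ$, we have $\lfloor b,\rho c\rfloor\le0$ for all $b\in B$ and $c\in K$. So $\rho v$ is a skew normal to $B$, or $(\rho v_k)$ is a normal sequence for $B$. Theorem 4.3 gives $G(S)-\rho B\ne Z$. By Theorem 2.1(b,c) and (5.1.1), $G(S_F)+K^\circ\ne Z$.

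(e)$\Rightarrow$(c). Suppose that $G(S)-\rho B(T)\ne Z$ for some $T\in\mathcal T$. Apply Theorem 4.3, and then apply Lemma 4.4(a) to $B(T)$. The condition $e\ne0$ and the inequality (4.1.1) are unaffected by $\rho$, so (e) fails. □

We call a maximal monotone $S$ *universal* if it satisfies these conditions. For multifunctions from $E^*$ into $E$, the term is understood with $E^*$ in place of $E$.

**Corollary 5.2.** *Let $S\colon E\rightrightarrows E^*$ and $T\colon E^*\rightrightarrows E$ be maximal monotone. If one of them is everywhere defined and the other is universal, then $I_E+TS$ and $I_{E^*}+ST$ are both surjective. Moreover, $S$ is universal whenever $\bigcap_{x\in E}S_F(x)\ne\emptyset$. In particular, Theorem 2.2 follows.*

*Proof.* The first assertion is Theorem 5.1(a,b), applied in $E$ or in $E^*$. If $E\times\{w^*\}\subset G(S_F)$, then condition (d) holds, because $\pi_2K^\circ=E^*$ by Theorem 3.2(b). □

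The next criterion does not involve Fitzpatrick functions. It applies, for example, if $\|y^*\|\le\omega(\|y\|)$ on $G(S)$, where $\omega$ is nondecreasing, finite, and $\omega(s)=o(s)$ as $s\to\infty$.

**Corollary 5.3.** *Let $S$ be maximal monotone. Suppose that, for every $N>0$, the set*
$$\big\{y^*:\ (y,y^*)\in G(S),\ \ \|y\|+|\langle y,y^*\rangle|\le N\|y^*\|\big\}$$
*is bounded. Then $S$ is universal.*

*Proof.* Suppose that Theorem 5.1(e) fails. Then there is a sequence $v_k=(p_k,e_k)$, possibly constant, that satisfies the hypotheses of Lemma 4.2 for $A:=G(S)$, with $q(v_k)\to0$ and $\delta:=\inf\|e_k\|>0$.

Fix $a_0\in A$. For each $\lambda\ge1$, use (4.2.1) with $k$ so large that $\lambda|q(v_k)|\le1$. We obtain $a=(y,y^*)\in A$, depending on $\lambda$, with
$$\|a-a_0-\lambda v_k\|=O(\sqrt\lambda),\qquad0\le q(a-a_0)=O(\lambda)\qquad(\lambda\to\infty).$$
Hence $\|y^*\|\ge\delta\lambda-O(\sqrt\lambda)$ and $\|a\|=O(\lambda)$. Also $q(a)=q(a-a_0)+\lfloor a,a_0\rfloor-q(a_0)=O(\lambda)$. This contradicts the hypothesis. □

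Hammerstein equations with compact monotone kernels were treated by Amann [2] under coercivity assumptions on the nonlinearity. In the next result, the nonlinearity is an arbitrary member of $\mathcal T$.

**Corollary 5.4.** *A compact linear monotone $S\colon E\to E^*$ is universal if and only if it is paramonotone, that is, $\langle p,Sp\rangle=0$ implies $Sp=0$.*

*Proof.* If $\langle p,Sp\rangle=0$, then $(S+S^*)p=0$ by the Cauchy–Schwarz inequality. So $\lfloor(y,Sy),(p,Sp)\rfloor=0$ for all $y$. If $Sp\ne0$, then $(p,Sp)$ violates Theorem 5.1(e).

Conversely, suppose that $S$ is not universal. Corollary 5.3 gives $N$ and $y_k$ with $\|Sy_k\|\to\infty$ and $\|y_k\|+\langle y_k,Sy_k\rangle\le N\|Sy_k\|$. The vectors $p_k:=y_k/\|Sy_k\|$ are bounded, $\|Sp_k\|=1$ and $\langle p_k,Sp_k\rangle\to0$. By compactness of $S$, the weak limit $p$ of a subsequence satisfies $\|Sp\|=1$ and $\langle p,Sp\rangle=0$. □

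Paramonotone linear operators that are not rectangular were exhibited in [3]. The following example uses the same idea.

**Example 5.5.** Let $E$ be infinite-dimensional. Choose bounded sequences $(x_j)\subset E$ and $(x_j^*)\subset E^*$ with $\langle x_i,x_j^*\rangle=\delta_{ij}$. Writing $\xi_j:=\langle y,x_j^*\rangle$, define
$$Sy:=\sum_{n\ge1}\Big[2^{-n}\big(\xi_{2n-1}x_{2n}^*-\xi_{2n}x_{2n-1}^*\big)+8^{-n}\big(\xi_{2n-1}x_{2n-1}^*+\xi_{2n}x_{2n}^*\big)\Big].$$
Then $S$ is compact and $\langle y,Sy\rangle=\sum8^{-n}(\xi_{2n-1}^2+\xi_{2n}^2)$. So $S$ is monotone and paramonotone, and hence universal.

Suppose that $w^*\in\bigcap_xS_F(x)$. Test $\varphi_{G(S)}(x,w^*)$ at $(y,Sy)$, test $\varphi_{G(S)}(0,w^*)$ at $(-y,-Sy)$, and add. This gives
$$\langle x,Sy\rangle-2\langle y,Sy\rangle\le\varphi_{G(S)}(x,w^*)+\varphi_{G(S)}(0,w^*)<\infty\qquad(x,y\in E).$$
By the uniform boundedness principle, $\{Sy:\langle y,Sy\rangle\le1\}$ is bounded. But $y_n:=8^{n/2}x_{2n-1}$ satisfies $\langle y_n,Sy_n\rangle=1$ and $\langle x_{2n},Sy_n\rangle=2^{n/2}$. Thus $\bigcap_xS_F(x)=\emptyset$.

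**Remark 5.6.** If $\dim E<\infty$, every universal $S$ satisfies $\bigcap_xS_F(x)\ne\emptyset$. To see this, translate so that $0$ lies in the relative interior of $\operatorname{co}R(S)$. We show that $0\in S_F(x)$ for every $x$. After a further translation we may take $x=0$.

If $0\notin S_F(0)$, there are $a_k\in G(S)$ with $q(a_k)\to-\infty$. Let $N\subset E$ be the annihilator of $R(S)$ and let $F$ be a complement of $N$. Adding an element of $N\times\{0\}$ preserves $G(S)$, by maximality, and does not change $q$ on $G(S)$. So we may assume that $a_k\in F\times E^*$.

Let $v=(p,e)$ be a cluster point of $a_k/\|a_k\|$. The inequalities $q(a_k)\le0\le q(a-a_k)$, valid for $a\in G(S)$ and large $k$, give $q(v)=0$ and $\lfloor a,v\rfloor\le0$. Theorem 5.1(e) forces $e=0$. Then $p\le0$ on $R(S)$, so $p\in N\cap F=\{0\}$. This contradicts $\|v\|=1$.

## 6. Reduction to linear operators

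The hypothesis of the next theorem holds in Hilbert spaces and in $\ell^r$ for $1<r<\infty$ (see [1, Section 2.1]). It also holds in $L^r[0,1]$ for $1<r\le2$, by the results of Kadec and Pełczyński [12] applied to the dual space.

**Theorem 6.1.** *Suppose that every weakly null sequence in $E^*$ that is bounded away from $0$ has an unconditional basic subsequence whose closed span is complemented. Then a maximal monotone $S\colon E\rightrightarrows E^*$ is universal if and only if $(I_E+LS)(E)=E$ for every bounded skew linear $L\colon E^*\to E$.*

*Proof.* Every such $L$ belongs to $\mathcal T$, which proves necessity. Also, $B(L)$ is a subspace and $Z=(E\times\{0\})+\rho B(L)$. So, by (2.3.1), $I_E+LS$ is surjective exactly when $G(S)-\rho B(L)=Z$.

Suppose that $S$ is not universal. We first define a complemented subspace $Y\subset E^*$ and a bounded linear $L_0\colon Y\to E$ with $\langle L_0u,u\rangle=0$ on $Y$.

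If $G(S)$ has a skew normal $(p,e)$ with $e\ne0$, put $Y:=\mathbb Re$ and $L_0e:=-p$.

Otherwise, Theorem 5.1 and Lemma 4.4(b) give a normal sequence $v_k=(p_k,e_k)$ inside a dominated skew cone. We may assume that $(e_k)$ is unconditional, with constant $\kappa$, and that its closed span $Y$ is complemented. Splitting real coefficients into positive and negative parts, we get
$$\Big\|\sum c_kp_k\Big\|\le\gamma\Big\|\sum c_k^+e_k\Big\|+\gamma\Big\|\sum c_k^-e_k\Big\|\le2\gamma\kappa\Big\|\sum c_ke_k\Big\|.$$
So $L_0e_k:=-p_k$ defines a bounded operator on $Y$. Since $\lfloor v_j,v_k\rfloor=0$ for all $j,k$, we have $\langle L_0u,u\rangle=0$ on $Y$.

In either case, let $P$ be a bounded projection of $E^*$ onto $Y$ and put
$$L:=L_0P-(L_0P)^*(I_{E^*}-P).$$
Then $L=L_0$ on $Y$, and
$$\langle Lu,u\rangle=\langle L_0Pu,u\rangle-\langle L_0Pu,u-Pu\rangle=0\qquad(u\in E^*).$$
Whenever $Le=-p$, we have $\lfloor(Lu,u),\rho(p,e)\rfloor=-\langle Le+p,u\rangle=0$ for all $u$. Theorem 4.3 now gives $G(S)-\rho B(L)\ne Z$. □

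In the first case of this proof, $L$ has rank at most two and the hypothesis on $E^*$ is not used. This leads to a nonlinear Fredholm alternative that needs no compactness assumption.

**Theorem 6.2.** *Let $E=\ell^r$, where $1<r<\infty$ and $r\ne2$, and let $S\colon E\rightrightarrows E^*$ be maximal monotone.*

(a) *If $D(S)=E$ and $T\in\mathcal T$, then $G(S)-\rho B(T)$ is either all of $Z$ or contained in a closed half-space.*

(b) *$S$ is universal if and only if $(I_E+LS)(E)=E$ for every bounded skew linear $L$ of rank at most two.*

*Proof.* We claim that, if $D(S)=E$, then $G(S)$ has no dominated normal sequence. Suppose that $(p_k,e_k)$ is one. Apply Lemma 4.4(a) with $E$ and $E^*$ interchanged. Along a subsequence, (4.1.1) then also holds with $p_k$ and $e_k$ interchanged.

In particular, both $(p_k)$ and $(e_k)$ are bounded away from $0$. Along a further subsequence, they are equivalent to the unit vector bases of $\ell^r$ and $\ell^{r'}$, where $1/r+1/r'=1$ (see [1, Section 2.1]). Summing the first $n$ terms shows that $n^{1/r}$ and $n^{1/r'}$ are comparable, uniformly in $n$. This is false, so the claim holds.

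(a) By the claim and Lemma 4.4(a), case (ii) of Theorem 4.3 cannot occur.

(b) Necessity is clear. For sufficiency, $L=0$ gives $D(S)=E$, so the claim applies. The first case in the proof of Theorem 6.1 excludes skew normals with $e\ne0$. Thus Theorem 5.1(e) holds. □

The next example shows that nonlinear test multifunctions are indispensable in general, even when $S$ is linear.

**Example 6.3.** Let $H:=\ell^2$ and let $W$ be the Kalton–Peck space $Z_2$. This space is separable and reflexive, and there is an isomorphic embedding $i\colon H\to W$. No complemented subspace of $W$ is isomorphic to $H$ [13, Section 6].

It follows that $Xi$ is compact for every bounded linear $X\colon W\to H$. Indeed, otherwise $Xi$ is bounded below on an infinite-dimensional closed subspace $H_0$. If $Q$ is the orthogonal projection onto $Xi(H_0)$, then $i(Xi|_{H_0})^{-1}QX$ projects $W$ onto $i(H_0)$, which is impossible. By duality, $i^*X'$ is compact for every bounded linear $X'\colon H\to W^*$.

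Let $E:=H\oplus W^*$, so that $E^*=H\oplus W$. Choose a bounded sequence $(x_n^*)\subset E^*$ that separates the points of $E$. Put
$$S_0(x,w^*):=(-i^*w^*,ix),\qquad S_1y:=\sum2^{-n}\langle y,x_n^*\rangle x_n^*,\qquad S:=S_0+S_1.$$
Then $\langle y,S_0y\rangle=0$ for all $y$, the operator $S_1$ is compact and symmetric, and $\langle y,Sy\rangle>0$ for $y\ne0$.

*The operator $I_E+LS$ is surjective for every bounded linear monotone $L\colon E^*\to E$.* Write $S_0=UV$, where
$$V\colon E\to H\oplus H,\quad V(x,w^*):=(x,i^*w^*),\qquad U\colon H\oplus H\to E^*,\quad U(x,x'):=(-x',ix).$$
If $L_{jk}$ are the matrix entries of $L$, then
$$VLU(x,x')=\big(-L_{11}x'+L_{12}ix,\ -i^*L_{21}x'+i^*L_{22}ix\big).$$
The operators $L_{12}i$, $i^*L_{21}$ and $i^*L_{22}i$ are compact, and the map $(x,x')\mapsto(-L_{11}x',0)$ has square zero. So $(VLU)^2$ is compact. Hence so are $(LS_0)^3=LU(VLU)^2V$ and $(LS)^3$.

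If $y+LSy=0$, then $\langle y,Sy\rangle=-\langle LSy,Sy\rangle\le0$, so $y=0$. The Fredholm alternative for operators with a compact power now gives surjectivity.

*The operator $S$ is not universal.* Let $(u_k)$ be orthonormal in $H$. Put $p_k:=(u_k,0)$, $e_k:=S_0p_k=(0,iu_k)$ and $v_k:=(p_k,e_k)$. The sequence $(v_k)$ is weakly null and bounded away from $0$, and $q(v_k)=0$. Moreover,
$$\lfloor(y,Sy),v_k\rfloor=\langle y,S_1p_k\rangle\to0$$
uniformly for bounded $y$. So $(v_k)$ is a normal sequence for $G(S)$. It is dominated because $i$ is bounded below, and Theorem 5.1(e) fails.

## 7. Nonreflexive spaces

We end by showing that Theorem 2.2 holds in no nonreflexive space. Triangular arrays like the one used below underlie Gossez's example [10], and triangular operators also appear in the recent disproof of Rockafellar's sum conjecture [19] (see also [4]). The monotonicity argument in Lemma 7.1 is a discrete form of a familiar estimate for the Skorokhod reflection problem [18].

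For $a\in\ell^\infty$, put $m_0(a):=0$ and
$$m_n(a):=\max\Big\{0,\ 1-\sup_ja_j+\max_{j\le n}a_j\Big\},\qquad\Phi(a)_n:=m_n(a)-m_{n-1}(a)\qquad(n\ge1).$$
The sequence $m_n(a)$ is nondecreasing and tends to $1$. So $\Phi(a)$ is a probability vector in $\ell^1$.

**Lemma 7.1.** *The map $\Phi\colon\ell^\infty\to\ell^1$ is norm continuous and monotone.*

*Proof.* Each coordinate of $\Phi$ is continuous, and $\|\Phi(a)-\Phi(b)\|_1=2\sum_n(\Phi(a)_n-\Phi(b)_n)^+$. So continuity follows by dominated convergence.

Adding a constant to $a$ does not change $\Phi(a)$, and $\sum_n(\Phi(a)_n-\Phi(b)_n)=0$. To prove monotonicity we may therefore assume that $\sup a=\sup b=1$. Then $m_n(a)=\max\{0,a_1,\dots,a_n\}$, and likewise for $b$.

Put $d_n:=m_n(a)-m_n(b)$. If $\Phi(a)_n>0$, then $a_n=m_n(a)$, so $a_n-b_n\ge d_n$. Similarly, $\Phi(b)_n>0$ implies $a_n-b_n\le d_n$. Hence
$$\sum_n(\Phi(a)_n-\Phi(b)_n)(a_n-b_n)\ge\sum_n(d_n-d_{n-1})d_n\ge\tfrac12\sum_n(d_n^2-d_{n-1}^2)=0.\qquad\square$$

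**Theorem 7.2.** *Let $E$ be a nonreflexive Banach space. Then there are norm continuous maximal monotone maps $S\colon E\to E^*$ and $T\colon E^*\to E$ with bounded ranges such that*
$$\bigcap_{x\in E}S_F(x)\ne\emptyset,\qquad\bigcap_{x^*\in E^*}T_F(x^*)\ne\emptyset,\qquad0\notin(I_E+TS)(E).$$
*Consequently, the assertion of Theorem 2.2 holds in a nonzero Banach space if and only if the space is reflexive.*

*Proof.* By James's characterization of reflexivity [11], there are bounded sequences $(t_n)\subset E$ and $(x_k^*)\subset E^*$ with $\langle t_n,x_k^*\rangle=1$ for $k\le n$ and $\langle t_n,x_k^*\rangle=0$ for $k>n$. Define
$$Sy:=\sum_k\Phi\big((\langle y,x_j^*\rangle)_j\big)_k\,x_k^*,\qquad Ty^*:=\sum_n\Phi\big((\langle t_j,y^*\rangle)_j\big)_n\,t_n.$$
By Lemma 7.1, both maps are monotone and continuous, and their ranges are bounded. Being continuous and everywhere defined, they are maximal monotone. For $x,y\in E$,
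$$\langle x,Sy\rangle+\langle y,S0\rangle-\langle y,Sy\rangle=\langle x,Sy\rangle-\langle y,Sy-S0\rangle\le\|x\|\sup_{z\in E}\|Sz\|.$$
So $S0\in\bigcap_xS_F(x)$. In the same way, $T0\in\bigcap_{x^*}T_F(x^*)$.

Suppose that $y+TSy=0$, and put $y^*:=Sy$. Let
$$V_k:=m_k\big((\langle y,x_j^*\rangle)_j\big),\qquad U_n:=m_n\big((\langle t_j,y^*\rangle)_j\big).$$
Both sequences are nondecreasing, start from $U_0=V_0=0$, and tend to $1$. We have
$$y^*=\sum_k(V_k-V_{k-1})x_k^*,\qquad y=-\sum_n(U_n-U_{n-1})t_n.$$
The first formula gives $\langle t_n,y^*\rangle=V_n$. This sequence is nondecreasing with supremum $1$, so the definition of $m_n$ yields $U_n=V_n$.

The second formula gives $\langle y,x_k^*\rangle=U_{k-1}-1$. This sequence is nondecreasing with supremum $0$, so $V_k=U_{k-1}$.

Therefore $V_k=V_{k-1}$ for all $k\ge1$, and so $V_k=0$ for all $k$. This contradicts $V_k\to1$. □
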